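\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem*{problem}{Problem}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}

\title{Root Cause Identification for Collective Anomalies in Time Series with Hidden Confounding, Cycles and Nonlinear Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the identification of root causes from a summary causal graph and from the distributions of a dynamic system in a normal and in an anomalous regime. The graph may have cycles, provided that each contains an edge known to be lagged. The mechanisms may be nonlinear, and hidden causes may make the noise dependent across all series and all times. For mechanisms that increase with their noise, the paper first shows that the two distributions determine how the two regimes respond to the same noise. It then derives one test per series. The test never reports a false root cause, and for stable classes of mechanisms it returns the unique smallest set that explains the anomaly. Finally, it shows that the test finds all root causes when each confounded root cause has a loop, except on a meagre set of mechanisms that has probability zero and does not depend on the confounding. Examples show that neither the loops nor the lagged edges can be dropped.
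\end{abstract}

\section{INTRODUCTION}

When a monitored system enters an anomalous regime, many of its time series change although few of its mechanisms do. Root cause analysis seeks those few. \citet{Assaad2023} showed that they can be identified from a summary causal graph, which records which series influence which without specifying lags. Their theorem assumes that the graph is acyclic apart from loops, that the mechanisms are linear, and that there is no hidden common cause. They left the removal of each assumption as an open direction.

The last assumption is the hardest to remove. Under hidden confounding, an intervention on one series changes the regressions and conditional distributions of others, so comparing these between regimes produces false root causes. The direct effects may not be identifiable in either regime, and several incomparable sets of root causes may fit the same data.

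This paper removes the three assumptions together, with a method called TwinRCA. It couples the two regimes so that they are driven by the same noise, and it clears a series if some candidate equation for that series leaves the same residual in both. We prove that this test solves the problem of finding the smallest set of root causes. The main difficulty is to show that a true root cause cannot be hidden by a suitable choice of nonlinear equations and confounders. Without temporal dependence, it often can. We prove that a loop generically prevents it, whatever the other mechanisms and the hidden causes are. In exchange, we require that each cycle contain an edge known to be lagged, that mechanisms be stable and increasing in a scalar noise, and that the noise process be regular and have the same distribution in both regimes.

Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:rw} discusses related work. Section~\ref{sec:rca} develops the method and ends with the main result, Theorem~\ref{thm:main}. Section~\ref{sec:ex} gives examples that mark its limits, and Section~\ref{sec:conc} concludes.

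\section{PROBLEM SETUP}
\label{sec:setup}

Let $\cV$ be a finite set of real time series, governed by a structural causal model (SCM)
\begin{equation}
\label{eq:scm}
Y_t := f^Y(Parents(Y_t),\xi^Y_t),\qquad Y\in\cV,\ t\in\mathbb{Z}.
\end{equation}
The noise $\xi^Y_t$ collects all unobserved influences on $Y_t$. Hidden common causes appear as dependence among the noise variables, across series and across time. Their number, their children and their lags are unknown.

We are given a bound $\gamma\ge1$ on the lags between observed series and a \emph{summary causal graph} $\cG$, which is a directed graph on $\cV$ that may have loops and cycles. Some edges, including all loops, are marked as \emph{lagged}. The set $Parents(Y_t)$ consists of the $X_{t-\ell}$ with $X\to Y$ in $\cG$ and $0\le\ell\le\gamma$, where $\ell=0$ is excluded if the edge is lagged. A mechanism may ignore any of its parents, so $\cG$ only needs to contain the true graph.

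\begin{assumption}[Feedback takes time]
\label{ass:order}
Every directed cycle of $\cG$ contains a lagged edge.
\end{assumption}

This holds for the acyclic summary causal graphs with loops (ASCGLs) of \citet{Assaad2023}. If there are no instantaneous effects, it holds for the complete graph, and then no knowledge of the graph is needed.

Fix an order of $\cV$ in which all unmarked edges point forward. A \emph{site} is a pair $a=(Y,t)$. Sites are ordered first by time and then by this order, so parents precede their children. A \emph{path} $x$ assigns a real number $x(a)$ to each site. We write $x_t$ for its values at time $t$ and $|\cdot|$ for the maximum norm. It is convenient to describe a mechanism by solving \eqref{eq:scm} for the noise.

\begin{definition}[Residual and stable system]
A \emph{residual} of $Y$ is a $C^2$ function $r^Y(p,y)$ of the values $p$ of $Parents(Y_t)$ and the value $y$ of $Y_t$, such that $\partial_y r^Y>0$ and $r^Y(p,\cdot)$ maps onto $\R$. Its mechanism is $f^Y(p,\cdot)=r^Y(p,\cdot)^{-1}$. A \emph{system} $r$ consists of one residual per series, and $r(x)$ is the path obtained by evaluating them along $x$. The system is \emph{stable} if there are $K$, $n_0$ and $\rho\in(0,1)$ such that
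\[
|x_t-x'_t|\le K\rho^{t-s}\max_{s-\gamma<u\le s}|x_u-x'_u|
\]
whenever $t-s\ge n_0$ and $r(x)=r(x')$ at all times in $(s,t]$.
\end{definition}

For a system linearized at a constant path, let $A(z)=\sum_{\ell=0}^{\gamma}A_\ell z^\ell$, where $(A_\ell)_{YX}$ is the derivative of $r^Y$ with respect to $X_{t-\ell}$. The matrix $A(0)$ is lower triangular with positive diagonal. For affine systems, stability is the usual condition that $\det A(z)\ne0$ for $|z|\le1$.

For each $Y$ the analyst chooses a class $\cF^Y$ of \emph{admissible} residuals, for example the affine ones, those with additive noise, or all of them. Let $Z$ and $\bar Z$ be the multivariate processes of the normal and the anomalous regime, with distributions $\cN$ and $\bar\cN$.

\begin{assumption}[Interventions change mechanisms]
\label{ass:model}
The processes $Z$ and $\bar Z$ are stationary. There are stable admissible systems $r$ and $\bar r$ such that $r(Z)$ and $\bar r(\bar Z)$ both have the distribution of the noise $\xi$.
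\end{assumption}

\begin{definition}[Root causes]
The set of root causes is $\cC=\{Y\in\cV: r^Y\ne\bar r^Y\}$.
\end{definition}

An intervention may thus change or remove the effect of any observed parent, and it may shift, rescale or otherwise monotonically transform $\xi^Y_t$. It may not change how the hidden causes combine to form $\xi^Y_t$.

For a process $W$, let $F_a$ be the conditional distribution function of $W(a)$ given the values of $W$ at all earlier sites. The variables $F_a(W(a))$ are the \emph{ranks} of $W$.

\begin{assumption}[Regular noise]
\label{ass:noise}
(a) The conditional distribution functions $F_a$ of $\xi$ are almost surely continuous and strictly increasing on $\R$. (b) The process $\xi$ is almost surely a measurable function of its ranks.
\end{assumption}

Part (b) is a nonlinear form of pure nondeterminism, and it is not automatic \citep{Rosenblatt2009}. The assumption holds for independent noises with continuous, strictly increasing distribution functions. It also holds for every purely nondeterministic stationary Gaussian process with nonsingular prediction error covariance, since the ranks then determine the innovations. This covers any number of hidden stable Gaussian autoregressions added to private Gaussian white noise. By the proof of Proposition~\ref{prop:twin}, the assumption also passes to the stationary output of any stable nonlinear system driven by such a process.

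Knowledge about the absence of confounding is optional. It is given as a set $\cU\subseteq\cV$, possibly empty, such that for $Y\in\cU$ the variable $\xi^Y_t$ is independent of the noise at all earlier sites. Causal sufficiency is the case $\cU=\cV$.

\begin{definition}[Explanation]
An \emph{explanation} is a pair $(g,\bar g)$ of stable admissible systems such that $g(Z)$ and $\bar g(\bar Z)$ have the same distribution, and this distribution has the independence property required by $\cU$. Its \emph{target set} is $\{Y:g^Y\ne\bar g^Y\}$.
\end{definition}

The true pair $(r,\bar r)$ is an explanation with target set $\cC$. Other explanations may use different mechanisms and different hidden causes. As in \citet{Assaad2023}, we look for the smallest set of root causes.

\begin{problem}
Given $\cG$, $\gamma$, $\cU$, the classes $\cF^Y$ and the distributions $\cN$ and $\bar\cN$, find the smallest target set of an explanation, and determine when it equals $\cC$.
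\end{problem}

\section{RELATED WORKS}
\label{sec:rw}

EasyRCA \citep{Assaad2023} uses the graph and the onset times of anomalies, and then compares linear direct effects between regimes. \citet{Budhathoki2021} compare the conditional distribution of each variable given its parents, and we use their test for the series in $\cU$. \citet{Ferreira2024a} characterize the identifiable direct effects in linear models with cyclic summary graphs, and \citet{Ferreira2024b} give sufficient conditions in the presence of hidden confounding. \citet{Ruer2026} find root causes in linear time series by discovering a difference graph, assuming causal sufficiency and forms of faithfulness.

With hidden confounding, conditional invariances in general identify intervention targets only up to an equivalence class \citep{Jaber2020}. For linear time series, \citet{Zhang2025} recover the intervened edges when there are at least three environments and the confounding bias of the regression is the same in all of them. Closest to our work, \citet{Rahman2026} study non-temporal models with hidden confounders. They define the family of root cause sets compatible with two distributions, observe that it may have several minimal members, and certify a root cause by showing that its mechanism cannot be held fixed. Our explanations, and the idea of holding one mechanism fixed, correspond to theirs. Their interventions are more general than ours, and their test is inconclusive for a variable whose mechanism can be held fixed. In our model we prove that a least set exists and that it is generically the true one.

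Several of our tools are known. Ranks are the transform of \citet{Rosenblatt1952}. Their preservation identifies counterfactuals in monotone SCMs \citep{Nasr2023,Chen2025}, and Proposition~\ref{prop:twin} adapts this to stationary processes. \citet{Torgovitsky2015} and \citet{DHaultfoeuille2015} iterate a rank-preserving map between the values of a discrete instrument and exploit its fixed points. \citet{Magnusson2014} identify parameters from their stability across regimes. In these three works the invariant equation is specified in advance, whereas we must find which equations are invariant. Step~4 in the proof of Proposition~\ref{prop:generic} is related to the result of \citet{Adler1999} that a local first integral of a lattice equation forces a Laplace invariant of its linearization to vanish.

\section{ROOT CAUSE IDENTIFICATION UNDER HIDDEN CONFOUNDING}
\label{sec:rca}

Assumptions~\ref{ass:order}--\ref{ass:noise} are in force throughout this section.

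\subsection{Coupling the two regimes}

We first show that all explanations agree on what the anomalous system would have done with the noise of the normal one. This divides the problem into one subproblem per series.

\begin{proposition}
\label{prop:twin}
For every explanation $(g,\bar g)$ there is a jointly stationary coupling of $Z$ and $\bar Z$ in which $g(Z)=\bar g(\bar Z)=:\eta$ almost surely. The values of $Z$, of $\bar Z$ and of $\eta$ before any given site generate the same $\sigma$-field, up to null sets. The distribution of $(Z,\bar Z)$ is the same for all explanations.
\end{proposition}

\begin{proof}
Put $\eta=g(Z)$. Let $Z^{(s)}$ vanish up to time $s$ and solve $g(Z^{(s)})=\eta$ afterwards. By stability and the stationarity of $Z$, we have $Z^{(s)}(a)\to Z(a)$ in probability as $s\to-\infty$. So $Z(a)$ is almost surely a function of $\eta$ at the sites up to $a$. Conversely, $\eta(a)$ is a function of $Z$ at those sites. The same holds for $\bar Z$ and $\bar g(\bar Z)$. The two noises have the same distribution, so we may evaluate both solution maps on one copy of $\eta$. This gives the coupling and the equality of the $\sigma$-fields. The coupling is stationary because it is the limit of the stationary sequences $(Z_t^{(t-n)},\bar Z_t^{(t-n)})_t$.

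Given the common past of a site $a$, the variable $\eta(a)$ is a strictly increasing function of $Z(a)$, and also of $\bar Z(a)$. Hence the three processes have the same ranks. Writing $\mathrm{rk}_{\cN}$ and $\mathrm{rk}_{\bar\cN}$ for the maps that compute ranks under the two distributions, we have $\mathrm{rk}_{\cN}(Z)=\mathrm{rk}_{\bar\cN}(\bar Z)$.

In the true explanation, $\bar Z$ is a function of $\xi$, which is a function of these ranks by Assumption~\ref{ass:noise}(b). So there is a measurable $\Psi$ with $\Psi(\mathrm{rk}_{\bar\cN}(x))=x$ for $\bar\cN$-almost every $x$. This is a property of $\bar\cN$ alone. Therefore the coupling of any explanation satisfies
\begin{equation}
\label{eq:twin}
\bar Z=\Psi(\mathrm{rk}_{\cN}(Z))\quad\text{almost surely},
\end{equation}
which determines its distribution.
\end{proof}

We call this the \emph{twin coupling}. For a residual $g$ of $Y$, we write $g[x]$ for its value along the path $x$ at the site $(Y,0)$.

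\begin{definition}[Conserved residual and necessary root cause]
\label{def:cstar}
A residual $g$ of $Y$ is \emph{conserved} if $g[Z]=g[\bar Z]$ almost surely in the twin coupling. The set $\cC^*$ of \emph{necessary root causes} consists of
\begin{enumerate}
\item the $Y\notin\cU$ for which no residual in $\cF^Y$ is conserved, and
\item the $Y\in\cU$ for which the conditional distribution function of $Y_t$ given $Parents(Y_t)$, in its continuous version, differs between the regimes.
\end{enumerate}
\end{definition}

\begin{proposition}
\label{prop:least}
Every target set contains $\cC^*$ and agrees with $\cC^*$ on $\cU$. If every admissible system is stable, then $\cC^*$ is itself a target set.
\end{proposition}

\begin{proof}
Take an explanation $(g,\bar g)$. If $g^Y=\bar g^Y$, this residual is conserved by Proposition~\ref{prop:twin}. So the target set contains $\cC^*\setminus\cU$.

By Proposition~\ref{prop:twin} and Assumption~\ref{ass:noise}(a), the conditional distribution functions of $Z$ and of $\bar Z$ given the past are continuous and strictly increasing. In particular, all their finite-dimensional marginals have full support. Let $Y\in\cU$ and let $F$ be the distribution function of $\eta(Y,t)$. This variable is independent of the past. So the conditional distribution function of $Y_t$ given the past, and hence given its parents, is $F(g^Y(p,\cdot))$ in the normal regime and $F(\bar g^Y(p,\cdot))$ in the anomalous one. It follows that $F$ is continuous and strictly increasing. These two functions are therefore the unique continuous versions, and they coincide if and only if $g^Y=\bar g^Y$.

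For the last claim, start from $(r,\bar r)$. Each $Y\in\cC\setminus\cC^*$ lies outside $\cU$ and has an admissible conserved residual. Use it in place of both $r^Y$ and $\bar r^Y$. The new systems are stable by hypothesis. Their noises agree at every site in the twin coupling, by stationarity. The noise at a site of a series in $\cU$ is unchanged, and it is independent of the earlier values of $Z$, hence of the earlier new noise. We obtain an explanation with target set $\cC^*$.
\end{proof}

Every admissible system is stable in two common situations. The first is an ASCGL with affine residuals whose polynomials $A_{YY}$ have no zero in $|z|\le1$, since then $\det A=\prod_Y A_{YY}$. The second is any graph with mechanisms that are Lipschitz in their parents, uniformly in the noise, with a constant $\rho_0<1$ for the parents in their own strongly connected component. There the required bound follows by induction over the components and the sites, for any $\rho<1$ with $\rho_0\rho^{-\gamma}<1$.

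To decide when $\cC^*=\cC$, we turn conservation into a deterministic identity in which the distribution of the noise no longer appears.

\begin{proposition}
\label{prop:path}
Every conserved residual $g$ of $Y$ satisfies
\begin{equation}
\label{eq:path}
g[x]=g[\bar x]\quad\text{for all bounded paths with } r(x)=\bar r(\bar x)\text{ at all sites up to }(Y,0).
\end{equation}
\end{proposition}

\begin{proof}
Values after $(Y,0)$ are irrelevant, so we may assume that $r(x)=\bar r(\bar x)$ at all times $t\le0$. Fix $\epsilon>0$. Choose a bound $R$ on $x$ and $\bar x$ so large that the event
\[
E_s=\{|Z_u|\le R\text{ and }|\bar Z_u|\le R\text{ for }s-\gamma<u\le s\}
\]
has positive probability. This probability does not depend on $s$. Choose $s<-\gamma-n_0$ with $2RK\rho^{-\gamma-s}<\epsilon$, using stability constants valid for both systems.

Let $y$ equal $x$ up to time $s$ and solve $r(y)=\xi$ afterwards. Define $\bar y$ from $\bar x$ and $\bar r$ in the same way. On $E_s$, stability puts $(Z,\bar Z)$ within $\epsilon$ of $(y,\bar y)$ at the times in $[-\gamma,0]$. By continuity, there is $\delta>0$ such that $(y,\bar y)$ is within $\epsilon$ of $(x,\bar x)$ at those times whenever $\xi$ is within $\delta$ of $r(x)$ on $(s,0]$. The event $E_s$ is determined by the noise up to time $s$. Applying Assumption~\ref{ass:noise}(a) one site at a time shows that both events occur together with positive probability. Thus the restriction of $(x,\bar x)$ to $[-\gamma,0]$ lies in the support of that of $(Z,\bar Z)$, and \eqref{eq:path} follows from the continuity of $g$.
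\end{proof}

\subsection{Identifying root causes from changes in direct effects}

\begin{definition}[Crossing and independent change]
A \emph{crossing} is a constant path $c$ with $r(c)=\bar r(c)$. Let $A$ and $\bar A$ be the linearizations of $r$ and $\bar r$ at a crossing, or their coefficient matrices if they are affine. The series $Y$ has an \emph{independent change} if row $Y$ of $A(z)-\bar A(z)$ is not in the span, over the field of rational functions, of the rows indexed by the ancestors of $Y$ other than $Y$.
\end{definition}

Only root causes have nonzero rows. So $Y$ has an independent change if its row is nonzero and no other root cause is among its ancestors. It also has one if the direct effect on $Y$ of some series $X$ changes, while the coefficients of $X$ stay fixed in the residuals of the other ancestors of $Y$. In an ASCGL it suffices that $A_{YY}\ne\bar A_{YY}$, that is, that a loop coefficient or the noise scale of $Y$ changes, because the rows of the other ancestors vanish in column $Y$.

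\begin{proposition}
\label{prop:rank}
If $Y$ has an independent change at a crossing, then no residual of $Y$ is conserved.
\end{proposition}

\begin{proof}
Suppose that $g$ is conserved. Let $w(z)$ be the row of its derivatives at the crossing $c$, arranged like a row of $A(z)$. Start both systems at $c$, perturb their common noise $r(c)$ at one site, and differentiate \eqref{eq:path}. Doing this for every site gives the identity of power series
\begin{equation}
\label{eq:lin}
wA^{-1}=w\bar A^{-1}.
\end{equation}
Call this row of rational functions $u$. Then $u(A-\bar A)=w-w=0$. Let $S$ consist of $Y$ and its ancestors. The row $w$ and the rows of $A$ indexed by $S$ vanish outside the columns in $S$, so $u$ does too. Finally, $w(0)$ vanishes after $Y$ in the order and $A(0)$ is lower triangular, so $u_Y(0)=w_Y(0)/A_{YY}(0)>0$. Dividing $u(A-\bar A)=0$ by $u_Y$ contradicts the hypothesis.
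\end{proof}

For affine models the test has a closed form. We use Wold's theorem \citep{Hannan1970}. A stationary process with finite variance that is linearly purely nondeterministic, with nonsingular prediction error covariance, has a unique representation $\mu+\sum_{h\ge0}L_h\varepsilon_{t-h}$ in which $\varepsilon$ is white with identity covariance, $\varepsilon$ and the centered process have the same linear past, and $L_0$ is lower triangular with positive diagonal. We call $L(z)=\sum_hL_hz^h$ its \emph{Wold factor}.

\begin{proposition}
\label{prop:affine}
Suppose that $r$ and $\bar r$ are affine and that $\xi$ has a Wold factor. Let $\mu,\bar\mu$ be the means and $L,\bar L$ the Wold factors of the two regimes. An affine residual with coefficient row $w(z)$ is conserved if and only if
\begin{equation}
\label{eq:wold}
w(z)\big(L(z)-\bar L(z)\big)=0\qquad\text{and}\qquad w(1)(\mu-\bar\mu)=0.
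\end{equation}
If $Y$ has an independent change, then no affine residual of $Y$ satisfies \eqref{eq:wold}, whether or not there is a crossing.
\end{proposition}

\begin{proof}
Let $\Gamma$ and $\varepsilon$ be the Wold factor and the white noise of $\xi$. By stability, $A$ and $A^{-1}$ are causal filters with summable coefficients, so the centered versions of $Z$ and $\xi$ have the same linear past. Moreover, $A(0)^{-1}\Gamma(0)$ is lower triangular with positive diagonal. Hence $L=A^{-1}\Gamma$ and likewise $\bar L=\bar A^{-1}\Gamma$, with the same $\varepsilon$ in the twin coupling. The difference of the two residuals therefore has mean $w(1)(\mu-\bar\mu)$ and moving average coefficients $w(L-\bar L)$. It vanishes exactly when \eqref{eq:wold} holds. Since $\Gamma$ is invertible as a power series, \eqref{eq:wold} implies \eqref{eq:lin}, and the previous proof applies.
\end{proof}

Normalizing $w_Y(0)=1$ makes \eqref{eq:wold} a linear system in finitely many unknowns. This proof uses only second moments. So even without Assumption~\ref{ass:noise}, the system is solvable for every $Y\notin\cC$ and unsolvable for every $Y$ with an independent change.

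\subsection{Identifying root causes from loops}

Crossings need not exist. An intervention that increases a latency in every state has none. We now show that a loop generically suffices.

Fix systems $(r,\bar r)$ and a set $\cD$ of series with loops. For each $Y\in\cD$ choose a lag $\ell_Y\in\{1,\dots,\gamma\}$ and one of the two regimes. Let $C_0^2$ be the Banach space of $C^2$ functions on $\R$ that vanish at infinity together with their first two derivatives, and let $\mathbb{B}=(C_0^2)^{\cD}$. For $\varphi\in\mathbb{B}$, define $(r_\varphi,\bar r_\varphi)$ by subtracting $\varphi_Y(Y_{t-\ell_Y})$ from the residual of each $Y\in\cD$ in its chosen regime. The mechanism $f^Y$ of that regime becomes
\[
Y_t:=f^Y\big(Parents(Y_t),\ \xi_t^Y+\varphi_Y(Y_{t-\ell_Y})\big).
\]
Everything else stays fixed. If we choose the normal regime, the anomalous mechanism is left untouched, so it may be a structural intervention that removes all observed parents.

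Let $\cO\subseteq\mathbb{B}$ be any open set on which both systems are stable. If $r$ and $\bar r$ are stable and their mechanisms have bounded first derivatives, a small ball around $0$ is such a set. To see this, take $N$ so large that the map advancing the last $\gamma$ values by $N$ steps has Jacobian norm at most $1/2$, for every noise. A perturbed trajectory is an unperturbed trajectory for another noise. Along it, the two Jacobians differ by $O(\|\varphi\|)$ uniformly, so the perturbed map still contracts. If the noise is integrable, stationary solutions then exist, because the iterates $Z^{(s)}$ of Proposition~\ref{prop:twin} are Cauchy in $L^1$.

\begin{definition}[Thin set]
A subset of $\cO$ is \emph{thin} if it is contained in countably many hypersurfaces $\{\varphi:h(\varphi)=0,\ Dh(\varphi)\ne0\}$, where $h:\cO\to\R$ is $C^1$.
\end{definition}

Each such hypersurface is nowhere dense, so thin sets are meagre. They also have probability zero under every almost surely convergent random series $\sum_i\zeta_i\psi_i$ in which the $\psi_i$ span a dense subspace and the $\zeta_i$ are independent with densities. Indeed, the hypersurface is the union of the Borel sets $\{h=0,\ Dh\,\psi_i\ne0\}$. The $i$th set meets every line parallel to $\psi_i$ in countably many points, and Fubini's theorem applies.

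\begin{proposition}
\label{prop:generic}
There is a thin set $\Sigma$ such that, for $\varphi\in\cO\setminus\Sigma$ and $Y\in\cD$, no residual of $Y$ satisfies \eqref{eq:path} for the pair $(r_\varphi,\bar r_\varphi)$.
\end{proposition}

The idea is to pass repeatedly from a normal path to its anomalous twin. A conserved residual keeps its value along the resulting chain. But each passage through the loop pushes its gradient further into the past, and a residual cannot depend on values older than $\gamma$ steps.

\begin{proof}
It suffices to treat one $Y\in\cD$. Since \eqref{eq:path} is symmetric in the two regimes, we may assume that $\varphi_Y$ enters $\bar r_\varphi$. Put
\[
\ell=\ell_Y,\qquad a_j=(Y,-j\ell),\qquad J=\lfloor\gamma/\ell\rfloor+1.
\]
No residual evaluated at $a_0$ depends on the value at $a_J$. Let $I$ be the set of all sites from $a_{J+1}$ to $a_0$ inclusive, and put $n=|I|$ and $m=nJ$. Write $e_a$ for the unit column vectors of $\R^I$.

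\medskip\noindent\emph{Step 1: a chain of twins.}
A stable system with constant noise has exactly one constant solution. Indeed, constant solutions are the fixed points of the map $H$ that advances the last $\gamma$ values by one step, and a power of $H$ is a contraction. The Jacobian of the equations defining this solution is invertible, since a vector in its kernel would give a fixed vector of $DH$ at the fixed point.

Define constant paths by $c_0=0$ and $\bar r_\varphi(c_k)=r_\varphi(c_{k-1})$. For $x\in\R^I$, let $x_0$ equal $c_0$ before $I$ and $x$ on $I$. For $1\le k\le m$, let $x_k$ equal $c_k$ before $I$, and define it recursively on $I$ so that
\begin{equation}
\label{eq:chain}
\bar r_\varphi(x_k)=r_\varphi(x_{k-1})\quad\text{at all sites up to }a_0.
\end{equation}
The maps $(\psi,y)\mapsto\psi(y)$ and $(\psi,y)\mapsto\psi'(y)$ are $C^1$ on $C_0^2\times\R$. By the implicit function theorem, all values in the chain are $C^1$ in $(x,\varphi)$.

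Let $A_k$ and $\bar A_k$ now denote the $I\times I$ Jacobian matrices of $r_\varphi$ and $\bar r_\varphi$ at $x_k$, and put $M_k=A_{k-1}^{-1}\bar A_k$. All are lower triangular with positive diagonal. Differentiating \eqref{eq:chain} in $x$ gives
\begin{equation}
\label{eq:diff}
dx_{k-1}=M_k\,dx_k.
\end{equation}
The derivative $\varphi_Y'$ enters these matrices only through the \emph{slopes}
\[
\theta_{k,t}=\varphi_Y'(x_k(Y,t)),\qquad 1\le k\le m,\quad (Y,t)\in I,\quad t\le-\ell.
\]
The slope $\theta_{k,t}$ occurs once, as the summand $-\theta_{k,t}$ in the entry of $\bar A_k$ in row $(Y,t+\ell)$ and column $(Y,t)$.

\medskip\noindent\emph{Step 2: the exceptional set.}
Fix $x$ and a polynomial with integer coefficients in the entries of $M_1,\dots,M_m$. Regarding the slopes as free variables, write it as $Q(\varphi,\theta)$. It is a polynomial in $\theta$ whose coefficients are $C^1$ in $\varphi$. The actual slopes $\theta(\varphi)$ are also $C^1$ in $\varphi$.

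Call a vector $v=(v_{k,t})$ \emph{compatible} if $v_{k,t}=v_{k',t'}$ whenever $x_k(Y,t)=x_{k'}(Y,t')$. For such a $v$, choose $\psi\in\mathbb{B}$ with only its $Y$ component nonzero, such that $\psi_Y$ vanishes at the finitely many values taken by $Y$ in the chain and $\psi_Y'(x_k(Y,t))=v_{k,t}$. For small $\lambda$, the chain of $\varphi$ also solves the equations of $\varphi+\lambda\psi$, so by uniqueness the two chains coincide. Passing to $\varphi+\lambda\psi$ therefore leaves the coefficients of $Q$ fixed and changes the slopes to $\theta(\varphi)+\lambda v$.

Suppose that $Q(\varphi,\theta(\varphi))=0$ but $Q(\varphi,\theta(\varphi)+v)\ne0$ for some compatible $v$. By continuity we can take $v$ rational. The polynomial $\lambda\mapsto Q(\varphi,\theta(\varphi)+\lambda v)$ then has a zero of some finite order $i+1$ at $0$. Define
\[
h(\tilde\varphi)=\big((v\cdot\nabla_\theta)^iQ\big)(\tilde\varphi,\theta(\tilde\varphi)),\qquad\tilde\varphi\in\cO.
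\]
This function is $C^1$, with $h(\varphi)=0$ and $Dh(\varphi)\psi\ne0$. There are countably many choices of a rational $x$, a polynomial, a rational $v$ and an integer $i$. So every $\varphi$ outside a thin set $\Sigma$ has the following property.
\begin{quote}
$(*)$ For rational $x$, an integer polynomial in the entries of $M_1,\dots,M_m$ that vanishes at the actual slopes still vanishes after any compatible vector is added to the slopes.
\end{quote}
Fix such a $\varphi$ for the rest of the proof.

\medskip\noindent\emph{Step 3: separating the values.}
We claim that for some rational $x$, each value $x_k(a_j)$ with $1\le k\le m$ and $1\le j\le J$ differs from all the other values $x_{k'}(Y,t)$ with $1\le k'\le m$ and $(Y,t)\in I$. Each of the finitely many equalities to be avoided defines a closed subset of $\R^I$. It is enough to show that each subset has empty interior.

If the two values are at different sites, let $a$ be the later site. By \eqref{eq:diff}, the value at $a$ has positive derivative with respect to $x(a)$, and the other value does not depend on $x(a)$.

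Otherwise, suppose that $x_{k'}(a_j)=x_k(a_j)$ on an open set, with $k'<k$. By \eqref{eq:diff}, row $a_j$ of $P=M_{k'+1}\cdots M_k$ equals $e_{a_j}^{\top}$ on that set. In particular, $P(a_j,a_{j+1})=0$ at some rational $x$. Expand this entry of a product of triangular matrices $A_{i-1}^{-1}$ and $\bar A_i$ as a sum over nonincreasing sequences of sites from $a_j$ to $a_{j+1}$. A step that carries a slope joins two sites of $Y$ at time distance $\ell$, so it must go directly from $a_j$ to $a_{j+1}$. All other factors in such a term are diagonal entries. Hence
\[
P(a_j,a_{j+1})=\pi_0-\sum_{i=k'+1}^{k}\pi_i\,\theta_{i,-(j+1)\ell},
\]
where no $\pi_i$ involves the slopes and $\pi_{k'+1},\dots,\pi_k>0$. Adding $1$ to every slope is compatible and changes this entry. This contradicts $(*)$ and proves the claim.

\medskip\noindent\emph{Step 4: a spanning property.}
Fix $x$ as in Step 3, and put $b_k=M_1\cdots M_k\,e_{a_J}$ for $0\le k\le m$. We show that
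\begin{equation}
\label{eq:span}
e_{a_0}\in\operatorname{span}(b_0,\dots,b_m).
\end{equation}
First treat $\tau_{k,j}=\theta_{k,-j\ell}$, for $1\le k\le m$ and $1\le j\le J$, as indeterminates, and keep all other quantities at their actual values. Let $\mathbb{K}_k$ be the field of real rational functions of the $\tau_{k',j}$ with $k'\le k$. Let $S_k$ be the span of $b_0,\dots,b_k$ over $\mathbb{K}_m$. The $n+1$ nested spaces $S_0,S_J,\dots,S_{nJ}$ have dimensions between $1$ and $n$. So $S_q=S_{q+J}$ for some $q\le m-J$.

Suppose that $e_{a_0}\notin S_q$. The vectors $b_0,\dots,b_q$ have entries in $\mathbb{K}_q$, so some row $\beta$ with entries in $\mathbb{K}_q$ annihilates them and has $\beta(a_0)\ne0$. Then $\beta b_{q+J}=0$ as well. For $k\ge q$, put
\[
\beta_k=\beta M_1\cdots M_k,\qquad u_k=\beta_kA_k^{-1}.
\]
These rows have entries in $\mathbb{K}_k$, and $\beta_k=u_{k-1}\bar A_k$ for $k>q$. Since $a_0$ is the last site and all the matrices are triangular with positive diagonal, $u_q(a_0)\ne0$.

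Now let $k=q+j$ with $1\le j\le J$, and assume that $u_{k-1}(a_{j-1})\ne0$. The indeterminate $\tau_{k,j}$ does not occur in $u_{k-1}$. In $\beta_k=u_{k-1}\bar A_k$ it occurs only in coordinate $a_j$, which is affine in it with coefficient $-u_{k-1}(a_{j-1})$. So $u_k(a_j)$ is affine in it with coefficient $-u_{k-1}(a_{j-1})/A_k(a_j,a_j)$. Both $\beta_k(a_j)$ and $u_k(a_j)$ are therefore nonzero. By induction, $\beta b_{q+J}=\beta_{q+J}(a_J)\ne0$, a contradiction. Thus \eqref{eq:span} holds over $\mathbb{K}_m$.

Let $\kappa=\dim S_m$. Some minor of order $\kappa$ of $(b_0,\dots,b_m)$ is a nonzero polynomial in $\tau$. By Step 3, every change of $\tau$ is compatible, so by $(*)$ this minor is nonzero at the actual slopes. All minors of order $\kappa+1$ of $(b_0,\dots,b_m,e_{a_0})$ vanish identically. Hence \eqref{eq:span} holds over $\R$ at the actual slopes.

\medskip\noindent\emph{Step 5: conclusion.}
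Suppose that a residual $g$ of $Y$ satisfies \eqref{eq:path}. By \eqref{eq:chain}, $g[x_k]=g[x_0]$ for every starting point in $\R^I$. Differentiate at the point $x$ of Step 3. If $\alpha_k$ is the gradient row of $g$ at $x_k$, then \eqref{eq:diff} gives $\alpha_k=\alpha_0M_1\cdots M_k$. So $\alpha_0b_k=\alpha_k(a_J)=0$ for all $k$. By \eqref{eq:span}, $\alpha_0(a_0)=0$, which contradicts $\partial_yg>0$.
\end{proof}

\subsection{An algorithm for root cause identification}

Algorithm~\ref{alg} summarizes the method at the level of distributions. It needs neither the list of anomalous series nor their onset times, and the tests for different series can be run in parallel. In the setting of Proposition~\ref{prop:affine} with affine classes, line 1 can be skipped and line 7 amounts to solving \eqref{eq:wold}.

\begin{algorithm}[ht]
\caption{TwinRCA}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\cG$ with its lagged edges, $\gamma$, $\cU$, classes $\cF^Y$, distributions $\cN$ and $\bar\cN$
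\STATE Form the twin coupling using \eqref{eq:twin}
\STATE $\cC^*\gets\emptyset$
\FOR{$Y\in\cV$}
\IF{$Y\in\cU$}
\STATE Add $Y$ to $\cC^*$ if the distribution of $Y_t$ given $Parents(Y_t)$ differs between the regimes
\ELSE
\STATE Add $Y$ to $\cC^*$ if no $g\in\cF^Y$ satisfies $g[Z]=g[\bar Z]$ almost surely
\ENDIF
\ENDFOR
\STATE \textbf{Return} $\cC^*$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:order}--\ref{ass:noise}, the output $\cC^*$ of TwinRCA is determined by its inputs and has the following properties.
\begin{enumerate}
\item It is contained in the target set of every explanation. In particular, $\cC^*\subseteq\cC$.
\item If every admissible system is stable, it is the unique smallest target set. Thus $\cC^*=\cC$ if and only if no explanation has fewer targets than the true one.
\item It contains every root cause that lies in $\cU$ or has an independent change at a crossing. If all classes are affine and $\xi$ has a Wold factor, no crossing is needed.
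\item Suppose that every series in $\cD=\cC\setminus\cU$ has a loop. There is a thin set $\Sigma$, independent of the distribution of the noise and of the classes $\cF^Y$, with the following property. For every $\varphi\in\cO\setminus\Sigma$ and every pair of regimes generated by $(r_\varphi,\bar r_\varphi)$ under the assumptions, $\cC^*=\cC$, and this is the unique smallest target set.
\end{enumerate}
\end{theorem}

\begin{proof}
The output is determined by the inputs by Proposition~\ref{prop:twin}. Parts 1 and 2 follow from Proposition~\ref{prop:least}, and part 3 from Propositions~\ref{prop:least}, \ref{prop:rank} and~\ref{prop:affine}. For part 4, take $\Sigma$ from Proposition~\ref{prop:generic}. Together with Proposition~\ref{prop:path}, it gives $\cD\subseteq\cC^*$. The perturbation does not affect the mechanisms outside $\cD$, so Proposition~\ref{prop:least} gives $\cC\cap\cU\subseteq\cC^*\subseteq\cC$. Hence $\cC^*=\cC$. The target set of $(r_\varphi,\bar r_\varphi)$ lies between $\cC^*$ and $\cC$, so it equals both, and it is the smallest by part 1.
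\end{proof}

The setting of \citet{Assaad2023} is, up to the stability and noise regularity conditions, the case of an ASCGL with affine mechanisms and $\cU=\cV$. Whenever $\cU=\cV$, parts 1 and 3 give $\cC^*=\cC$ with no exceptional set and no minimality condition. At the other extreme, part 4 applies with $\cU=\emptyset$ and with all residuals admissible.

\section{EXAMPLES}
\label{sec:ex}

The following examples are exact calculations. Unless stated otherwise, $\cU=\emptyset$ and the underlying noises are independent standard Gaussian variables.

\subsection{A confounded linear system}

Let $X_t=aX_{t-1}+\varepsilon_t$ and $Y_t=bX_{t-1}+\varepsilon_{t-1}+\varepsilon'_t$ with $b>0$, so that the hidden cause $\varepsilon$ reaches $Y$ one step after $X$. The intervention changes $a$ to $\bar a$, where $0<a<\bar a<1$. Both series become anomalous and $\cC=\{X\}$. In the normal regime,
\[
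Y_t=(b+1)X_{t-1}-aX_{t-2}+\varepsilon'_t .
\]
With $\gamma=2$, the regression coefficient of $X_{t-2}$ changes from $-a$ to $-\bar a$. So EasyRCA reports $Y$, and so does the comparison of conditional distributions given the parents. In contrast,
\[
L(z)-\bar L(z)=\Big(\frac1{1-az}-\frac1{1-\bar az}\Big)\begin{pmatrix}1&0\\ bz&0\end{pmatrix}.
\]
The row $w=(-bz,1)$ solves \eqref{eq:wold} and clears $Y$, while no nonzero row $(w_X,0)$ solves it. TwinRCA returns $\{X\}$.

\subsection{Necessity of the conditions}

\textbf{Loops.} Take any graph and any series $Y$ that has a parent $X$ but no loop. Let all additive noise residuals be admissible. Let every series other than $Y$ equal its noise, except that $X$ is raised by $1$ in the anomalous regime. Let the mechanism of $Y$ change from $h(p)+\xi^Y_t$ to $\bar h(p)+\xi^Y_t$, for arbitrary $C^2$ functions $h$ and $\bar h$.

In the twin coupling the parents of $Y$ satisfy $\bar p=p+e$, where $e$ is the indicator vector of the coordinates of $X$. Put $q(p)=\bar h(p+e)-h(p)$. Let $\chi$ be a smooth function of one coordinate of $X$, equal to $0$ below $0$ and to $1$ above $1$. The locally finite sum
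\[
k(p)=\sum_{i\ge1}(q\chi)(p-ie)-\sum_{i\ge0}\big(q(1-\chi)\big)(p+ie)
\]
satisfies $k(p+e)-k(p)=q(p)$, so the residual $y-k(p)$ is conserved. The resulting systems forget their initial values in finitely many steps, so they are stable. Hence $\{X\}$ is a target set for \emph{all} $h$ and $\bar h$, and no genericity condition on these functions can replace the loop. A similar obstruction arises for binary instruments \citep{DHaultfoeuille2015}.

\medskip\noindent\textbf{The exceptional set.} Let $r^X=X_t-aX_{t-1}$ and $r^Y=Y_t-bX_t-cY_{t-1}$ with $|a|,|c|<1$, and let $\bar r=r-1$, so that both intercepts rise by $1$. Then $r^Y-r^X$ is a conserved residual of $Y$, although $Y$ is a root cause with a loop. So $\Sigma$ cannot in general be empty.

\medskip\noindent\textbf{Lagged edges.} Suppose that neither edge of a cycle $X\rightleftarrows Y$ is known to be lagged, so that both orders are allowed. Let $h$ and $k$ be smooth functions of $(X_{t-1},Y_{t-1})$ with small Lipschitz constants. The two stable models
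\[
\begin{cases}X_t=h+\xi^X_t,\\ Y_t=X_t+k+\xi^Y_t,\end{cases}
\qquad
\begin{cases}Y_t=h+k+(\xi^X_t+\xi^Y_t),\\ X_t=Y_t-k+(-\xi^Y_t)\end{cases}
\]
have the same solutions. Every change of $h$ is an intervention on $X$ alone in the first and on $Y$ alone in the second. So Assumption~\ref{ass:order} cannot be dropped, even generically.

\medskip\noindent\textbf{Invariant noise.} Let $X_t=(H_t+\varepsilon_t)/\sqrt2$ and $Y_t=(H_t+\varepsilon'_t)/\sqrt2$, where $H$ is hidden. Replacing the first equation by $X_t=\varepsilon_t$ gives the same distribution as replacing the second by $Y_t=\varepsilon'_t$. So if interventions may reweight the hidden causes, a unique smallest target set need not exist.

\section{CONCLUSION}
\label{sec:conc}

We extended root cause identification from summary causal graphs to systems with cycles, nonlinear mechanisms and hidden common causes. For stable classes of mechanisms, one test per series gives the unique smallest explanation of the anomaly. When the confounded root causes have loops, the test generically returns exactly the true root causes. These results concern the two stationary distributions, and we have given neither finite-sample guarantees nor experiments on data. Natural next steps are to estimate the twin coupling from short anomalies, and to find conditions for identification when interventions also change the influence of the hidden causes.

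\end{document}
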